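\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Generalization for Decision-Aware Conditional GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization theorem of Sun, Deng, Chen and Parkes for {\em decision-aware time-series conditional GANs} (DAT-CGANs). We reveal the series one observation at a time and read the effect on each block directly from the definition of mixing. The only result we quote is Hoeffding's lemma. Our bound is stronger than the one the original argument reaches, with $128$ in place of $576$ in the denominator of the exponent. The printed statement omits that constant, and does not say that the generators are fixed in advance. We show that both qualifications are necessary, and cover trained generators by a corollary.
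\end{abstract}

\section{Introduction}

A simulator for a time series is often trained on a single short trajectory. The DAT-CGAN of Sun, Deng, Chen and Parkes~\cite{SDCP} cuts this trajectory into overlapping blocks, and compares real and synthetic blocks through the quantities that a decision maker would compute from them. Their main theorem \cite[Theorem~4.4]{SDCP} bounds the difference between the empirical loss and its population value. The tail is exponential, and dependence enters through the sum $K+\Delta_\beta$ of the block length and the mixing coefficients.

The difficulty is that the blocks are dependent. The original proof transfers the mixing condition from the series to the real blocks, and then to the synthetic blocks. It rounds the discriminator to finitely many values, applies the concentration theorem of Kontorovich and Ramanan~\cite{KR08} to each sample, removes the rounding, and takes a net of discriminators. Most of the work lies inside the quoted theorem, which treats every function that is Lipschitz for the Hamming metric.

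The loss, however, is a sum. A newly revealed observation has no effect on a block that has already ended. It has a bounded effect on a block that contains it. Its effect on a later block is bounded by a mixing coefficient, by the definition of that coefficient. Adding up these three cases proves the required concentration.

\smallskip
\noindent\textbf{Our Contributions.} We prove the theorem in about a page (Appendix~\ref{app:main}), including the concentration inequality. The proof needs no coupling, no linear program, no rounding, and no mixing estimate for a sequence of blocks. Real and synthetic samples are handled together, which also removes two assumptions on the conditioning variables. We explain where the printed statement needs correction, give counterexamples showing that the corrections cannot be avoided, and deduce a bound for generators fitted to the sample.

\smallskip
\noindent\textbf{Related Work.} The neural net distance and the net argument are due to \cite{AGLMZ}, and we use them as \cite{SDCP} do. The martingale method goes back to \cite{Hoe,Azu}. For the mixing coefficients used here, \cite{KR08} bound the martingale differences through a linear programming inequality. The shortest treatments we know use couplings~\cite{CCKR,Pau,KR17}, and reach these coefficients through Goldstein's maximal coupling~\cite{Gol}. Applied to the original series, such inequalities give the product $(K+1)(1+\Delta_\beta)$ in place of a sum. Applied to the blocks, they first require the mixing coefficients of the block sequence.

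The ingredients of our argument are classical. Estimating martingale projections one summand at a time is a known technique for stationary sequences; \cite[Section~4.1]{DMPU} is the closest precedent we know. Our estimate by row and column sums is Schur's test, which plays a similar role in \cite{Li}. For other analyses of conditional GANs on dependent data, under different assumptions, see \cite{HR,LM}.

\section{Decision-Aware Conditional GANs on Overlapping Blocks}

We recall the setting of \cite{SDCP}. The series $(r_t,x_t)_{t=1}^T$ consists of observations $r_t\in\bR^d$ and conditioning vectors $x_t\in\bR^m$. Fix a block length $K\geq1$. The seed vectors $Z_t=(z_{t,t+1},\ldots,z_{t,t+K})$ are i.i.d.\ and independent of the series. For a generator $G_\eta$, $\eta\in\Xi$, the real and synthetic blocks after time $t$ are
\[
R_t=(r_{t+1},\ldots,r_{t+K}),\qquad
R'_t=\big(G_\eta(z_{t,t+1},x_t),\ldots,G_\eta(z_{t,t+K},x_t)\big).
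\]
A {\em decision-related quantity} is a function $f$ of a block and its conditioning vector. Taking $f$ to be the last entry of the block gives the raw data. As in \cite{SDCP}, we treat one quantity and one block length, since finitely many follow by a union bound. All maps are Borel and all norms are Euclidean.

\smallskip
\noindent\textbf{Block sampling.} Fix starting times $1\leq t_1<\cdots<t_I\leq T-K$.\footnote{The proof in \cite{SDCP} also takes the times to be distinct. Times drawn independently of the series and the seeds are handled by conditioning on them.} The blocks may overlap. The discriminators $D_\theta$, $\theta\in\Theta$, receive the inputs
\[
Y_i=\big(f(R_{t_i},x_{t_i}),x_{t_i}\big),\qquad
Y'_i=\big(f(R'_{t_i},x_{t_i}),x_{t_i}\big),\qquad 1\leq i\leq I.
\]
Write $\hat\cP_R(I)$ and $\hat\cP_{G_\eta,Z}(I)$ for the empirical distributions of the $Y_i$ and the $Y'_i$. Write $\cP_R$ and $\cP_{G_\eta,Z}$ for the averages over $i$ of their laws. When the laws do not depend on $i$, as is implicit in \cite{SDCP}, these are the population distributions used there.

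\section{Theoretical Results}

\begin{definition}[\cite{AGLMZ,SDCP}]
The {\em neural net distance} is $\sD_\Theta(\mu,\nu)=\sup_{\theta\in\Theta}\{\bE_\mu D_\theta-\bE_\nu D_\theta\}$. The {\em generalization gap} of $G_\eta$ is
\[
\gap(\eta)=\big|\sD_\Theta(\hat\cP_R(I),\hat\cP_{G_\eta,Z}(I))-\sD_\Theta(\cP_R,\cP_{G_\eta,Z})\big|.
\]
\end{definition}

\textit{Question: can this gap be bounded directly from the definition of mixing?}

\smallskip
\noindent\textbf{Mixing condition.} Write $X_s^t=(X_s,\ldots,X_t)$ and $\mathit{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. A sequence of random vectors $X_1,\ldots,X_T$ {\em has mixing bound} $\beta\geq0$ if, for $1\leq s<t\leq T$,
\begin{equation}\label{eq:mix}
\mathit{TV}\Big(\cP\big(X_t^T\mid X_1^s=(y,w)\big),\ \cP\big(X_t^T\mid X_1^s=(y,w')\big)\Big)\leq\beta(t-s).
\end{equation}
Here $\cP(\cdot\mid\cdot)$ is a regular conditional law. We require \eqref{eq:mix} for almost every past $y$, and almost every pair $w,w'$ of independent draws from $\cP(X_s\mid X_1^{s-1}=y)$. For discrete data this is exactly the condition of \cite{KR08,SDCP}. For continuous data it is the usual almost-everywhere reading of that condition; compare \cite{Kon}.

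\smallskip
\noindent\textbf{Assumptions and implications.} We use the following assumptions from \cite{SDCP}.
\begin{itemize}
\item[(A1)] The series $(r_t,x_t)_{t=1}^T$ has mixing bound $\beta$, and $\Delta_\beta=\sum_{k\geq1}\beta(k)<\infty$.\footnote{The appendix of \cite{SDCP} uses the pairs $(r_{t+1},x_t)$ instead. Our proof applies to that convention too. Each summand then depends on only $K$ consecutive pairs, so $K+1$ improves to $K$ in \eqref{eq:main}.}
\item[(A2)] The set $\Theta$ lies in the unit ball of $\bR^p$. The discriminator is $L$-Lipschitz in $\theta$ and $\tilde L$-Lipschitz in its input.
\item[(A3)] On real and synthetic blocks, $\|f\|\leq B_f$.
\end{itemize}
That paper also assumes that $\|x_t\|\leq B_x$ and that $(x_t)$ is mixing on its own. We need neither. It derives (A3) for its portfolio quantities from bounds on the data and the generator, and we reprove this step. All proofs are in Appendix~\ref{app:proofs}.

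\begin{lemma}[Regularity of the portfolio quantities]\label{lem:f}
Suppose that $\|r_t\|\leq B_r$ and $\|G_\eta\|\leq B_G$. Then every quantity in Section~\ref{sec:portfolio} is bounded and is Lipschitz in the block, uniformly in the conditioning vector.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and fix generators $G_{\eta_1},\ldots,G_{\eta_M}$. Each may have its own starting times and seeds. For every $\varepsilon>0$,
\begin{equation}\label{eq:main}
\bP\Big(\max_{j\leq M}\gap(\eta_j)>\varepsilon\Big)
\leq 2M\Big(1+\frac{16L}{\varepsilon}\Big)^p
\exp\Big(-\frac{I\varepsilon^2}{32\tilde L^2B_f^2(K+1+\Delta_\beta)^2}\Big).
\end{equation}
In particular, let $B_*=\sqrt{B_f^2+B_x^2}\,(K+\Delta_\beta)$ for any $B_x\geq0$, and let $\log_+=\max\{\log,0\}$. Then $\max_{j\leq M}\gap(\eta_j)\leq\varepsilon$ with probability at least
\begin{equation}\label{eq:source}
1-C\exp\Big(p\log_+\frac{pL}{\varepsilon}\Big)(1+M)\exp\Big(-\frac{I\varepsilon^2}{128\,\tilde L^2B_*^2}\Big),
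\end{equation}
where $C=2e^{16}$ is a universal constant.
\end{theorem}

\noindent\textbf{Comparison with the printed statement.} The bound \eqref{eq:source} is the main theorem of \cite{SDCP} with three corrections. Appendix~\ref{app:examples} shows that the statement is false if any one of them is dropped.
\begin{enumerate}
\item The printed exponent has $1$ where \eqref{eq:source} has $128$. The proof in \cite{SDCP} arrives at $576$, and this factor is omitted from the statement.
\item The printed prefactor has $\log$ in place of $\log_+$. The two agree for $\varepsilon\leq pL$.
\item The printed statement calls the $G_{\eta_j}$ the generators from the $M$ training iterations. Its proof bounds the gap of a fixed generator and takes a union bound. Like ours, it therefore applies to generators chosen independently of the sample.
\end{enumerate}

For generators trained on the sample, the size of the generator class has to enter. The next result covers every training rule. Its assumptions on $G_\eta$ are made in \cite{SDCP}, and Lemma~\ref{lem:f} verifies the one on $f$ for the quantities considered there.

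\begin{corollary}\label{cor:trained}
Assume (A1)--(A3). Suppose that $\Xi$ lies in the unit ball of $\bR^q$ and that $G_\eta$ is $L$-Lipschitz in $\eta$. Suppose also that $f$ is $L_f$-Lipschitz in the block, with respect to the largest distance between corresponding entries. Then $\bP(\sup_{\eta\in\Xi}\gap(\eta)>2\varepsilon)$ is at most the right side of \eqref{eq:main}, with $M$ replaced by $(1+4L\tilde LL_f/\varepsilon)^q$.
\end{corollary}

If the starting times and seeds are redrawn in each of $M$ iterations, a union bound multiplies this probability by $M$.

\section{Application to Portfolio Choice}\label{sec:portfolio}

In the application of \cite{SDCP}, $r_t$ is a vector of asset returns. Fix $0<\zeta,\tau<1$ and $\phi>0$. Let $\mathrm{MA}(v_t)=\zeta\,\mathrm{MA}(v_{t-1})+(1-\zeta)v_t$ be the moving average, started at the first observation or at zero. The vector $x_t$ carries the averages at time $t$, and they are continued along the real or synthetic block. At a given step, the estimated mean, covariance and precision are
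\[
\hat u=\mathrm{MA}(r),\qquad
\hat\Sigma=\mathrm{MA}(rr^\intercal)-\hat u\hat u^\intercal,\qquad
\hat H=\big((1-\tau)\hat\Sigma+\tau\,\mathrm{Id}\big)^{-1}.
\]
The vector $\hat w$ of portfolio weights is a fixed multiple of
\[
\hat H\Big(\hat u-\frac{\mathbf 1^\intercal\hat H\hat u-2\phi}{\mathbf 1^\intercal\hat H\mathbf 1}\,\mathbf 1\Big).
\]
If $r$ is the next return, the portfolio return is $\hat w^\intercal r$ and the utility is $\hat w^\intercal r-\phi(\hat w^\intercal r)^2$. By Lemma~\ref{lem:f}, both Theorem~\ref{thm:main} and Corollary~\ref{cor:trained} apply to these six quantities, as they do to the raw returns.

\section{Conclusion}

The DAT-CGAN loss is a sum over blocks, so the mixing condition can be applied to one summand at a time. This replaces the general concentration theorem, and the reductions that lead to it, by a single count. The argument uses only the bounds (A1)--(A3), and applies equally to other bounded Lipschitz losses on overlapping blocks.

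\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:f}}

Let $B=\max\{B_r,B_G\}$. Moving averages are convex combinations, so $\hat u$ and $\hat\Sigma$ are the mean and covariance of a distribution on the ball of radius $B$. Hence $(\hat u,\hat\Sigma,r)$ lies in the compact convex set
\[
\{(u,\Sigma,r):\ \|u\|\leq B,\ \ 0\preceq\Sigma\preceq B^2\,\mathrm{Id},\ \ \|r\|\leq B\}.
\]
On this set $(1-\tau)\Sigma+\tau\,\mathrm{Id}$ is positive definite, so its inverse $H$ exists and $\mathbf 1^\intercal H\mathbf 1>0$. Each quantity is therefore a rational function with no pole on the set, and is bounded and Lipschitz there. Finally, $(\hat u,\hat\Sigma,r)$ is a polynomial of degree at most two in the bounded entries of the block, with coefficients bounded uniformly in $x_t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Hoeffding's lemma \cite[(4.16)]{Hoe}: if a random variable $W$ lies almost surely in an interval of length $\ell$, then $\bE e^{\lambda(W-\bE W)}\leq e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

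\begin{lemma}\label{lem:sum}
Let $X_1,\ldots,X_T$ have mixing bound $\beta$, and put $\kappa=K+1+\Delta_\beta$. Let $S=h_1+\cdots+h_I$, where $h_i$ is a function of $X_{t_i}^{t_i+K}$ with values in $[-b,b]$. Then, for $u>0$,
\[
\bP\big(|S-\bE S|\geq Iu\big)\leq2\exp\Big(-\frac{Iu^2}{2b^2\kappa^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix a time $s$, and take $y,w,w'$ as in \eqref{eq:mix}. Then
\[
\big|\bE[h_i\mid X_1^s=(y,w)]-\bE[h_i\mid X_1^s=(y,w')]\big|\leq2b\,a(t_i-s),
\qquad
a(k)=\begin{cases}0,&k<-K,\\ 1,&-K\leq k\leq0,\\ \beta(k),&k>0.\end{cases}
\]
In the first case $h_i$ is determined by $y$. The second case uses only $|h_i|\leq b$. In the third case $h_i$ is a function of $X_{t_i}^T$, so the difference is at most $2b$ times the total variation distance in \eqref{eq:mix}.

Put $c_s=\sum_i a(t_i-s)$. Since $\sum_{k\in\mathbb Z}a(k)=\kappa$ and the $t_i$ are distinct, we have $c_s\leq\kappa$ and $\sum_sc_s\leq I\kappa$. Thus $\sum_sc_s^2\leq I\kappa^2$.

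Let $S_s=\bE[S\mid X_1^s]$, so that $S_0=\bE S$ and $S_T=S$. Summing the first display over $i$ shows that, given $X_1^{s-1}$, the variable $S_s$ lies almost surely in an interval of length $2bc_s$. Its conditional mean is $S_{s-1}$. Applying Hoeffding's lemma conditionally for $s=T,\ldots,1$ gives
\[
\bE e^{\lambda(S-\bE S)}=\bE\prod_{s=1}^Te^{\lambda(S_s-S_{s-1})}
\leq\prod_{s=1}^Te^{\lambda^2b^2c_s^2/2}\leq e^{\lambda^2b^2I\kappa^2/2}.
\]
Markov's inequality with $\lambda=\pm u/(b^2\kappa^2)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
By a union bound, it suffices to prove \eqref{eq:main} for one generator $G_\eta$. The sequence $X_t=(r_t,x_t,Z_t)$ has mixing bound $\beta$. Indeed, adding the independent seeds replaces both laws in \eqref{eq:mix} by their products with one fixed law, which preserves their distance. Put
\[
h_i^\theta=D_\theta(Y_i)-D_\theta(Y'_i),\qquad
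V(\theta)=\frac1I\sum_{i=1}^I\big(h_i^\theta-\bE h_i^\theta\big).
\]
Then $h_i^\theta$ is a function of $X_{t_i}^{t_i+K}$. Since $Y_i$ and $Y'_i$ share the component $x_{t_i}$, we have $|h_i^\theta|\leq2\tilde LB_f$. The function $V$ is $4L$-Lipschitz, and
\[
\gap(\eta)=\Big|\sup_\theta\frac1I\sum_ih_i^\theta-\sup_\theta\frac1I\sum_i\bE h_i^\theta\Big|\leq\sup_\theta|V(\theta)|.
\]

Let $\mathcal N$ be a maximal $\rho$-separated subset of $\Theta$, with $\rho=\varepsilon/(8L)$. The open balls of radius $\rho/2$ around its points are disjoint and lie in a ball of radius $1+\rho/2$, so $|\mathcal N|\leq(1+2/\rho)^p$. Every point of $\Theta$ is within $\rho$ of $\mathcal N$. Hence $\gap(\eta)>\varepsilon$ forces $|V(\theta)|>\varepsilon/2$ for some $\theta\in\mathcal N$. Lemma~\ref{lem:sum}, with $b=2\tilde LB_f$ and $u=\varepsilon/2$, and a union bound over $\mathcal N$ give \eqref{eq:main}.

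To obtain \eqref{eq:source}, use $K+1+\Delta_\beta\leq2(K+\Delta_\beta)$ and
\[
\Big(1+\frac{16L}{\varepsilon}\Big)^p\leq\Big(1+\frac{16}{p}\Big)^p\max\Big\{1,\frac{pL}{\varepsilon}\Big\}^p
\leq e^{16}\exp\Big(p\log_+\frac{pL}{\varepsilon}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:trained}}

Replacing $\eta$ by $\eta'$ changes each $D_\theta(Y'_i)$ by at most $L\tilde LL_f\|\eta-\eta'\|$. The gap is therefore $2L\tilde LL_f$-Lipschitz in $\eta$. By the volume count above, $\Xi$ has a net of radius $\varepsilon/(2L\tilde LL_f)$ with at most $(1+4L\tilde LL_f/\varepsilon)^q$ points. If the gap exceeds $2\varepsilon$ somewhere in $\Xi$, it exceeds $\varepsilon$ at a point of this net. Apply Theorem~\ref{thm:main} to the generators in the net. \qed

\section{Counterexamples to the Uncorrected Statement}\label{app:examples}

These examples play no part in the proofs. In all of them $K=d=p=M=1$, $T=I+1$ and $t_i=i$. We take $f(r,x)=r$, and $D_\theta(v,x)=v$ for every $\theta\in[-1,1]$. The pairs $(r_t,x_t)$ are i.i.d., and real and synthetic returns lie in $[-1,1]$. The assumptions of \cite{SDCP} then hold with $\Delta_\beta=0$ and $\tilde L=B_f=1$.

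\subsection{The Exponent and the Logarithm}

Let the $r_t$ be uniform signs, and let $x_t=0$ and $G_\eta=0$. Then $B_*=1$, and every $L>0$ is admissible. The gap is $|I^{-1}\sum_ir_{i+1}|$, which equals $1$ with probability $2^{1-I}$. At $\varepsilon=0.9$, the printed bound would give
\[
2^{1-I}\leq\frac{2CL}{0.9}\,e^{-0.81I}.
\]
For $L=1$ this fails as $I\to\infty$, because $\log2<0.81$. So the exponent needs a constant, whatever the value of $C$. For fixed $I$ the inequality fails as $L\to0$, whatever constant is put in the exponent. So $\log$ must be replaced by $\log_+$, or the range of $\varepsilon$ restricted.

\subsection{Generators Trained on the Sample}

Let $r_t=1$, and let $x_t$ be uniform on a set $A\subset[0,1]$ of $2I$ points, so that we may take $B_*=\sqrt2$. Let $\Xi$ be the unit ball of $\bR^A$. Put $G_\eta(z,x)=\psi(I\eta(x))$, where $\psi$ clips its argument to $[-1,1]$. Then $L=I$ is admissible.

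Let $n(x)$ be the number of $i\leq I$ with $x_i=x$. The empirical generator loss $-I^{-1}\sum_i\psi(I\eta(x_i))$ has gradient $-n$ at $\eta=0$. One step of gradient descent with step size $1/I$ gives $\eta_1=n/I$, which is a probability vector and so lies in $\Xi$. The generator $G_{\eta_1}$ outputs $1$ at the sampled points of $A$ and $0$ at the others. Its empirical distance is $0$. Its population distance is the fraction of $A$ that was not sampled, which is at least $1/2$.

Thus $\gap(\eta_1)\geq1/2$ with probability one. At $\varepsilon=1/4$, any bound of the form \eqref{eq:source} would make this probability at most $8CIe^{-cI}$ for a constant $c>0$, which is false for large $I$. The corresponding result of \cite{AGLMZ} for unconditional GANs is unaffected, because there the whole synthetic sample is drawn after the generator is fixed. A conditional generator is evaluated on the same $x_{t_i}$ on which it was trained.

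\end{document}
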